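# THE SIMPLICIAL MEDIAN OF A SMOOTH SYMMETRIC PLANAR DENSITY: A BAHADUR–KIEFER LAW OF THE TRIPLE LOGARITHM

Claude

*Autonomous unpublished manuscript*

> Consider Liu's empirical simplicial median, defined by open simplices, for an angularly symmetric Schwartz density that is positive at its center. In the plane, the remainder in its linear representation is $O_P(n^{-1+\varepsilon})$, but the exact almost sure order of this remainder is $n^{-3/4}(\log\log\log n)^{1/4}$. We determine the cluster set and show that no U-statistic with a fixed bounded kernel gives a better almost sure approximation. For the same densities, the remainder is almost surely $O(n^{-1+\varepsilon})$ for Oja's planar median, and also for Liu's median in dimension at least 3 if the depth has a nonsingular Hessian at the center.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on $\mathbb R^d$, $d\ge2$. Let $I_\theta(x_1,\dots,x_{d+1})$ be the indicator that $\theta$ belongs to the open simplex $S(x_1,\dots,x_{d+1})$. The simplicial depth of Liu (1990) is $D(\theta)=P^{d+1}I_\theta$. An empirical simplicial median $\theta_n$ is any maximizer of the U-process $D_n(\theta)$ with kernel $I_\theta$.

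Suppose that $P$ is smooth and angularly symmetric about zero, meaning that $X/|X|$ and $-X/|X|$ have the same law. Arcones, Chen and Giné (1994) obtained the asymptotic normality of $\theta_n$ from the representation

$$\theta_n=T_n+o_P(n^{-1/2}),\qquad T_n=\frac{d+1}{n}\sum_{i=1}^nA^{-1}\Delta(X_i).\tag{1.1}$$

Here $A=-D''(0)$ is assumed nonsingular and $\Delta$ is a bounded centered function, recalled in Section 3. We ask how far the remainder in (1.1) can be improved.

For the univariate median the remainder has order $n^{-3/4}$ in probability and $n^{-3/4}(\log\log n)^{3/4}$ almost surely [Bahadur (1966), Kiefer (1967)]. For the spatial median it is $O(n^{-1+\varepsilon})$ in both senses [Niemiro (1992), Chaudhuri (1992)], and Arcones (1998) found the exact logarithmic factors in the plane. In these examples the two modes of convergence give the same power of $n$. For the planar simplicial median they do not.

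Assume that the density of $P$ is an angularly symmetric Schwartz function, positive at zero. For $d=2$ we prove that $\theta_n-T_n=O_P(n^{-1+\varepsilon})$ for every $\varepsilon>0$, whereas

$$\limsup_{n\to\infty}\frac{n^{3/4}\,|\theta_n-T_n|}{(2\log\log\log n)^{1/4}}=\kappa\quad\text{a.s.},\qquad 0<\kappa<\infty.\tag{1.2}$$

The constant, and in fact the whole cluster set, is given by a variational formula. For the standard normal law, $0.65<\kappa<0.94$. For $d\ge3$ and nonsingular $A$, the remainder is $O(n^{-1+\varepsilon})$ almost surely.

The mechanism behind (1.2) is as follows. When $\theta$ travels around an observation, on however small a circle, $D_n(\theta)$ varies by about $n^{-3/2}$. Apart from this, $D_n$ resembles a paraboloid with apex $T_n$. So an observation within $n^{-3/4}$ of $T_n$ displaces the maximizer by a comparable amount. For a given $n$ this has probability about $n^{-1/2}$. But $nT_n$ is a planar random walk, and the probability that it happens for some $n\in[2^m,2^{m+1}]$ is of order $1/m$. The series $\sum1/m$ diverges just enough to allow simultaneous deviations of probability about $1/\log m$, which accounts for the third logarithm.

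We know of no earlier rate for the remainder in (1.1). The limit theory of the process $D_n$ is due to Dümbgen (1992) and Arcones and Giné (1993). The singularity of its first projection at the observations was noticed by Arcones, Chen and Giné (1994). Representations for other U-process estimators use either convexity [Bose (1998)] or a smooth first projection [Subbotin (2007), Fan, Han, Li and Zhou (2020)], and $D_n$ has neither property. The occupation time arguments below are classical in the theory of planar walks; see Erdős and Taylor (1960), where a triple logarithm appears in the count of returns to the origin.

Section 2 contains the random walk result, and Section 3 applies it to the simplicial median. In Section 4 we show that, for the same densities, Oja's planar median has remainder $O(n^{-1+\varepsilon})$ almost surely. It follows that (1.2) also describes the distance between the two medians when the density is, in addition, elliptical.

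We write $U_n(g)$ for the U-statistic of a symmetric kernel $g$ of order $m$, and $P_n$ for the empirical measure. With $\pi_ig=(\delta_{x_1}-P)\cdots(\delta_{x_i}-P)P^{m-i}g$, Hoeffding's decomposition is

$$U_n(g)=P^mg+\sum_{i=1}^m\binom mi U_n(\pi_ig).$$

The letters $C$ and $c$ denote positive constants that may change. Events hold *with overwhelming probability* if their complements have probability $O(n^{-p})$ for every $p$. We write $Y_n\prec y_n$ if, for every $\varepsilon>0$, $|Y_n|\le n^\varepsilon y_n$ with overwhelming probability. Such bounds are understood to be uniform in any parameters, so polynomially many of them can be combined.

**LEMMA 1.1.** *Let $\mathcal G_n$ be countable classes of symmetric kernels of order $i$. Suppose that, for a fixed $v$, their $L_2(Q)$ covering numbers at radius $t\le1$ are at most $(n/t)^v$ for every probability measure $Q$. If $P^ig^2\le\sigma^2$ and $|g|\le M$ a.e. for all $g\in\mathcal G_n$, where $M\ge n^{-v}$, then*

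$$\sup_{g\in\mathcal G_n}|U_n(\pi_ig)|\prec n^{-i/2}(\sigma+Mn^{-1/2}).$$

PROOF. Major (1906–numbering aside, see the references under 2006) proves the following inequality. For a countable class of canonical kernels of order $i$, bounded by 1, with $L_2(P^i)$ norms at most $s\le1$ and uniform $L_2$ covering numbers at most $Nt^{-L}$, $N\ge1$,

$$\Pr\Big\{\sup_g n^{-i/2}\binom ni|U_n(g)|\ge s\,x^{i/2}\Big\}\le C_iNe^{-c_ix}$$

whenever $C_i(1+L+\log N/\log n)^{3/2}\log(2/s)\le x\le ns^2$. After discarding a null set, apply this to the kernels $\pi_ig/(2^iM)$, with $s=1\wedge(\sigma/M+n^{-1/2}\log n)$ and $x=(\log n)^2$. □

The covering condition holds for $\{I_\theta\}$, which is a Vapnik–Červonenkis class [Arcones and Giné (1993), Corollary 6.7]. It also holds for families that depend in a Lipschitz way on a bounded parameter, with Lipschitz constants polynomial in $n$. Up to a change of $v$, it is preserved by sums, by fixing arguments and, through Jensen's inequality, by averaging over arguments.

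## 2. A law of the triple logarithm

In this section $P$ is any law on $\mathbb R^2$ whose density is bounded, and is bounded away from zero near the origin. Let $\xi:\mathbb R^2\to\mathbb R^2$ and $k:\mathbb R^2\to\mathbb B$ be bounded, measurable and centered, where $\mathbb B$ is a separable Banach space. Put

$$\lambda_n=(2\log\log\log n)^{1/2},\qquad s_n=n^{-3/4}\lambda_n^{1/2},$$

$$W_n=\sum_{i\le n}\xi(X_i),\qquad T_n=\frac{W_n}n,\qquad K_n=\sum_{i\le n}k(X_i),\qquad H_n=\frac{K_n}{\lambda_nn^{1/2}}.$$

Let $\mathcal K=\{E[k(X)g(X)]:Eg^2(X)\le1\}$. This is the compact unit ball of the reproducing kernel Hilbert space of $k(X)$. Call $n$ an *encounter time* if $|X_j-T_n|\le n^{-3/5}$ for some $j\le n$.

**THEOREM 2.1.** *Suppose that*

(i) *some power of the modulus of the characteristic function of $\xi(X)$ is integrable;*

(ii) *$k(X)$ satisfies the central limit theorem in $\mathbb B$.*

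*Then, with probability 1:*

(a) *$\operatorname{dist}(H_n,\mathcal K)\to0$ along the encounter times;*

(b) *for every $h\in\mathcal K$ and $y\in\mathbb R^2$ there are a subsequence of $n$ and indices $j(n)\le n$ along which $H_n\to h$ and $(X_{j(n)}-T_n)/s_n\to y$.*

PROOF. We first collect some estimates. Since $k$ is bounded and satisfies (ii), $H_n$ obeys the moderate deviation principle with speed $\lambda_n^2$ and rate function one half of the squared reproducing kernel norm [de Acosta (1992)]. So, given $\varepsilon>0$, there is $\alpha>0$ such that, for large $n$,

$$\Pr\{\operatorname{dist}(H_n,\mathcal K)\ge\varepsilon\}\le(\log\log n)^{-1-\alpha}.\tag{2.1}$$

Also, for $0<\tau<1$, $h\in\tau\mathcal K$ and large $n$,

$$\Pr\{\|H_n-h\|<\varepsilon\}\ge(\log\log n)^{-\tau}.\tag{2.2}$$

By (i), $l^{-1/2}W_l$ has a density for large $l$, which converges uniformly to a nondegenerate normal density [Bhattacharya and Ranga Rao (1976), Theorem 19.1]. Hence

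$$\Pr\{|W_l-v|\le r\}\le Cr^2/l,\qquad l\ge1,\ r\ge1,\ v\in\mathbb R^2.\tag{2.3}$$

Moreover, for each $B$ there are $M$ and $c$ such that, for large $l$,

$$\Pr\{|W_l-v|\le r,\ \|K_l\|\le Ml^{1/2}\}\ge cr^2/l,\qquad 1\le r\le l^{1/2},\ |v|\le Bl^{1/2}.\tag{2.4}$$

Indeed, without the constraint on $K_l$ this follows from the convergence of densities. If the constraint fails, one of the two halves of the sum $K_l$ has norm greater than $Ml^{1/2}/2$. Condition on that half and apply (2.3) to the other. The probability lost is at most $Cr^2l^{-1}\sup_i\Pr\{\|K_i\|>Mi^{1/2}/2\}$, and by (ii) the supremum is small for large $M$.

Finally, if $n'/n\to1$ and $\|K_{n'}-K_n\|=O(n^{1/2})$, then

$$H_{n'}=(1+o(1))H_n+o(1).\tag{2.5}$$

Since $\mathcal K$ is bounded, the distances of $H_{n'}$ and $H_n$ to $\mathcal K$ satisfy the same relation.

*Proof of* (a). Fix $\varepsilon>0$. Let $N=2^m$ be large, put $r=2N^{2/5}$, and define

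$$G_n=\Big\{\min_{j\le n}|W_n-nX_j|\le r,\ \operatorname{dist}(H_n,\mathcal K)\ge2\varepsilon\Big\},\qquad N\le n\le3N.$$

By exchangeability and (2.5),

$$\Pr(G_n)\le n\Pr\{|W_{n-1}-nX_n|\le2r,\ \operatorname{dist}(H_{n-1},\mathcal K)\ge\varepsilon\}.$$

Integrate first over $X_n$, whose density is bounded, and then use (2.1). This gives

$$\sum_{n=N}^{3N}\Pr(G_n)\le Cr^2(\log m)^{-1-\alpha}.\tag{2.6}$$

Let $n_0$ be the first encounter time in $[N,2N)$ at which $\operatorname{dist}(H_n,\mathcal K)\ge3\varepsilon$ and $|T_n|\le N^{-1/2}\log N$, with $n_0=\infty$ if there is none. Suppose that $n_0<\infty$, condition on the sample up to this stopping time, and let $X_j$ be an observation encountered.

Then $|X_j|\le2N^{-1/2}\log N$. For $r^2\le l\le N^{9/10}$, the vector $v=(n_0+l)X_j-W_{n_0}$ therefore satisfies $|v|\le r+l|X_j|\le2l^{1/2}$. By (2.4) and (2.5), the event $G_{n_0+l}$ has conditional probability at least $cr^2/l$. Summing over $l$,

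$$\sum_{n=N}^{3N}\Pr(G_n)\ge cr^2m\Pr\{n_0<\infty\}.$$

With (2.6), this gives $\Pr\{n_0<\infty\}\le Cm^{-1}(\log m)^{-1-\alpha}$, which is summable. Since $|T_n|\le n^{-1/2}\log n$ eventually a.s., (a) follows.

*Proof of* (b). By separability it suffices to fix $h\in\bigcup_{0<\tau<1}\tau\mathcal K$, $y\in\mathbb R^2$ and $\varepsilon>0$, and to show that a.s. infinitely many $n$ satisfy

$$\|H_n-h\|<2\varepsilon,\qquad\min_{j\le n}|(X_j-T_n)/s_n-y|<\varepsilon.\tag{2.7}$$

Choose an integer $q\ge3$ and $0<\tau<1$ with $(1-2/q)^{-1/2}h\in\tau\mathcal K$. Put

$$N=q^m,\qquad N'=2q^{m-1},\qquad\lambda=\lambda_N,\qquad L=\lfloor N/\lambda^4\rfloor.$$

The event $F_m=\{|W_{N'}|+\|K_{N'}\|\le(\lambda N)^{1/2}\}$ has probability tending to 1. Condition on $X_1,\dots,X_{N'}$ and assume that $F_m$ holds. We reach (2.7) in three stages, each conditional on the success of the preceding ones.

In the first stage we require

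$$\|H_N-h\|<\varepsilon,\qquad|T_N|\le\lambda^2N^{-1/2}.$$

By (2.2) for the $N-N'$ new observations, the first inequality has probability at least $c(\log m)^{-\tau}$. By Hoeffding's inequality, the second fails with probability at most $4e^{-c\lambda^4}=o(1/\log m)$. So this stage succeeds with probability at least $c(\log m)^{-\tau}$.

In the second stage we require that one of the next $L$ observations, say $X_j$, fall within $L^{1/2}/N$ of $T_N$, and that

$$|W_{N+L}-W_N|+\|K_{N+L}-K_N\|\le CL^{1/2}.$$

The disc in question has probability $p$ of exact order $L/N^2$, so $Lp\to0$. For each $j$, consider the event that $X_j$ is the only one of these $L$ observations in the disc, and that the sums over the other $L-1$ are bounded by a large constant times $L^{1/2}$. These events are disjoint, and each has probability at least $p/2$. So this stage succeeds with probability at least $c\lambda^{-8}$.

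For the third stage put $x=X_j-s_Ny$ and

$$v_l=(N+L+l)x-W_{N+L},\qquad L\le l\le2L.$$

By the first two stages,

$$|v_l|\le2N|x-T_N|+3L|T_N|+CL^{1/2}\le C'L^{1/2}.$$

Let $W'_l$ and $K'_l$ be the sums over the first $l$ observations after time $N+L$. Let $Z$ count the $l\in[L,2L]$ for which $|W_l'-v_l|\le1$ and $\|K_l'\|\le Ml^{1/2}$. Then $EZ\ge c$ by (2.4). By (2.3) and the Markov property,

$$EZ^2\le\sum_{l=L}^{2L}\frac Cl\Big(1+\sum_{i=1}^L\frac Ci\Big)\le Cm.$$

Hence $\Pr\{Z>0\}\ge c/m$. If $Z>0$, the corresponding $n=N+L+l\le2N$ satisfies $|T_n-x|\le1/N$. By (2.5), it satisfies (2.7) when $m$ is large.

Thus, given $X_1,\dots,X_{N'}$, the probability that (2.7) holds for some $n\in[N,2N]$ is at least $p_m1_{F_m}$, where

$$p_m=c\,m^{-1}(\log m)^{-\tau}(\log\log m)^{-4},\qquad\sum p_m=\infty.$$

The $p_m$-weighted averages of $1_{F_m^c}$ tend to zero in mean, so $\sum p_m1_{F_m}=\infty$ a.s. Lévy's conditional Borel–Cantelli lemma completes the proof. □

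## 3. The empirical simplicial median

Our hypotheses are these:

(P1) $P$ is angularly symmetric about zero, and its density $f$ satisfies $f(0)>0$.

(P2) $f$ is a Schwartz function: it is smooth, and it and all its derivatives decay faster than any power of $|x|$.

(P3) $A=-D''(0)$ is nonsingular.

Under (P1), zero is the unique maximizer of $D$ [Liu (1990)], so $A$ is positive definite. We write $|t|_A^2=t\cdot At$. For $u,v\ne0$ define

$$\gamma(u,\theta)=\int I_0(u,y_1,\dots,y_d)\prod_if(y_i+\theta)\,d\mathbf y,$$

$$\eta(u,v,\theta)=\int I_0(u,v,y_1,\dots,y_{d-1})\prod_if(y_i+\theta)\,d\mathbf y.$$

These functions depend on $u$ and $v$ only through their directions, and

$$P^dI_\theta(x)=\gamma(x-\theta,\theta),\qquad P^{d-1}I_\theta(x,y)=\eta(x-\theta,y-\theta,\theta).$$

Rotating $u$ amounts to rotating the density, so $\gamma$ is smooth on $S^{d-1}\times\mathbb R^d$.

A generic simplex contains zero exactly when the coefficients of the linear relation among its vertices all have the same sign. Attaching random signs to the directions of the $y_i$, as in Wendel (1962), gives $\gamma(u,0)=2^{-d}$. For linearly independent $u,v$ it also gives $\eta(u,v,0)=\varrho(u,v)$, where

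$$\varrho(u,v)=2^{1-d}\Pr\{\operatorname{span}(X_1,\dots,X_{d-1})\text{ separates }u\text{ from }v\}.$$

The function in (1.1) is $\Delta(u)=\nabla_\theta\gamma(u,0)$. Differentiating $D(\theta)=\int\gamma(x,\theta)f(x+\theta)\,dx$ shows that $P\Delta=\nabla D(0)=0$.

In the plane these objects are explicit. We identify a direction with its angle $\phi$ and put $e(\phi)=(\cos\phi,\sin\phi)^t$ and $\nu=e'$. Let

$$a_\theta(\phi)=\int_0^\infty f(\theta+re(\phi))\,r\,dr,\qquad a=a_0,\qquad b(\phi)=\int_{\mathbb R}f(re(\phi))\,dr.$$

The functions $a$ and $b$ are smooth, positive and $\pi$-periodic, and $\varrho(u,v)$ is the integral of $a$ over the shorter arc between $u$ and $v$. The function $G_\theta(\phi)=\int_\phi^{\phi+\pi}a_\theta-\frac12$ vanishes at $\theta=0$, where its gradient is $-b\nu$.

A triangle misses $\theta$ exactly when, seen from $\theta$, one vertex has both others on its left. Also $\int G_\theta a_\theta=0$ by exchangeability. Hence

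$$D(\theta)=1-3\int(\tfrac12+G_\theta)^2a_\theta=\tfrac14-3\int G_\theta^2a_\theta.$$

Next, $\gamma(\phi,\theta)$ is the probability that the shorter arc between two independent angles with density $a_\theta$ covers $\phi+\pi$. Therefore $\partial_\phi\gamma=-4a_\theta(\phi+\pi)G_\theta(\phi)$. Together with $P\Delta=0$, these identities give

$$A=6\int_0^{2\pi}ab^2\nu\nu^t,\qquad\Delta'=4ab\,\nu,\qquad\Delta(\phi)=-2\int_\phi^{\phi+\pi}ab\,\nu.\tag{3.1}$$

In particular, (P3) is automatic for $d=2$.

For $d=2$ define $k(x)\in C(S^1)$ by

$$k(x)(u)=2\varrho(u,x)-\tfrac12+3\Delta(u)\cdot A^{-1}\Delta(x).\tag{3.2}$$

This function is odd in $u$ and in $x$, hence centered. Let $\mathcal K$ be the associated compact set of Section 2. Extend each $h\in C(S^1)$ to the plane by $h(x)=h(x/|x|)$ and $h(0)=\max h$. Put

$$\Psi_{h,y}(t)=3h(y-t)-\tfrac12|t|_A^2,\qquad\mathcal C=\bigcup_{h\in\mathcal K,\ y\in\mathbb R^2}\arg\max_t\Psi_{h,y}(t).\tag{3.3}$$

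The maxima exist by upper semicontinuity.

**THEOREM 3.1.** *Let $d=2$ and assume* (P1) *and* (P2). *With probability 1, for every choice of the empirical simplicial medians $\theta_n$ (defined by open triangles), the sequence*

$$\frac{n^{3/4}(\theta_n-T_n)}{(2\log\log\log n)^{1/4}}$$

*is bounded and its set of limit points is $\mathcal C$. Moreover $\mathcal C\ne\{0\}$, so* (1.2) *holds with $\kappa=\max_{t\in\mathcal C}|t|$.*

**THEOREM 3.2.** *Assume* (P1)–(P3) *and let $\varepsilon>0$. If $d=2$, then $\theta_n-T_n=O_P(n^{-1+\varepsilon})$. If $d\ge3$, then $\theta_n-T_n=O(n^{-1+\varepsilon})$ a.s.*

The set of maximizers of $D_n$ is open. After moving $\theta_n$ by at most $n^{-2}$, we may therefore assume that its coordinates are rational. All suprema over $\theta$ in this section are over rational points, so that null sets can be ignored.

The next two lemmas hold under (P1)–(P3) for every $d\ge2$.

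**LEMMA 3.3.** *Let $0<\delta\le\ell\le1$, $|z|\le\ell$ and $|\theta-z|\le\delta$. Put $\omega(x)=1\wedge(\delta/|x-z|)$ and*

$$g_1=P^d(I_\theta-I_z)-(\theta-z)\cdot\Delta,\qquad g_i=P^{d+1-i}(I_\theta-I_z),\quad2\le i\le d+1.$$

*Then $P^ig_i^2\le C\delta$ for $i\ge2$ and, almost everywhere,*

$$|g_1(x)|\le C\ell\,(\delta+\omega(x)),\qquad|g_2(x,y)|\le C\big(\delta+\omega(x)+\omega(y)+\ell\chi(x,y)\big),$$

*where $0\le\chi\le1$ and $P^2\chi^2\le C\delta$. Also, $\varrho$ is Lipschitz on $S^{d-1}\times S^{d-1}$.*

PROOF. Consider the hyperplanes $\operatorname{aff}(X_1,\dots,X_d)$ and $\operatorname{span}(X_1,\dots,X_{d-1})$. By the Blaschke–Petkantschin formulas [Schneider and Weil (2008), Section 7.2], each has a density with respect to the corresponding invariant measure. Up to a constant, this density is the integral, over points $x_i$ of the hyperplane, of $\prod f(x_i)$ times the volume they span. By (P2), both densities are bounded.

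Now $I_\theta\ne I_z$ only if the hyperplane of some facet meets the segment $[z,\theta]$. This gives $P^ig_i^2\le C\delta$. Likewise $\varrho(u,u')\le C|u-u'|$ for unit vectors. Since $\varrho$ satisfies the triangle inequality, it is Lipschitz.

Let $u,u'$ be the unit directions of $x-z$ and $x-\theta$, so that $|u-u'|\le2\omega(x)$. Write

$$g_1(x)=[\gamma(u',\theta)-\gamma(u,\theta)]+[\gamma(u,\theta)-\gamma(u,z)-(\theta-z)\cdot\Delta(u)]+(\theta-z)\cdot[\Delta(u)-\Delta(x)].$$

As $\gamma(\cdot,0)$ is constant, the first term is $O(\ell\omega(x))$. The second is $O(\ell\delta)$. The third is bounded by $C\delta(1\wedge(\ell/|x-z|))\le C\ell\omega(x)$.

Define $v,v'$ from $y$ in the same way, and let $s$ be the sine of the angle between $u$ and $v$. There is a linear map $\Lambda$ with

$$\Lambda u=u',\qquad\Lambda v=v',\qquad\|\Lambda-I\|\le2(\omega(x)+\omega(y))/s.$$

The difference $\zeta(u,v,\theta)=\eta(u,v,\theta)-\varrho(u,v)$ is the integral of $I_0(u,v,\cdot)$ against $\prod f(y_i+\theta)-\prod f(y_i)$. Each Schwartz seminorm of the latter function is $O(\ell)$, so $|\zeta|\le C\ell$. If $\|\Lambda-I\|\le\frac12$, the substitution $y_i\mapsto\Lambda y_i$ also gives

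$$|\zeta(u',v',\theta)-\zeta(u,v,\theta)|\le C\ell\|\Lambda-I\|.$$

Since $\varrho$ is Lipschitz and $|\eta(u,v,\theta)-\eta(u,v,z)|\le C\delta$, the bound on $g_2$ follows with $\chi=1\wedge((\omega(x)+\omega(y))/s)$.

Finally, the angular density of $P$ about $z$ is bounded. So, given either one of $x$ and $y$, the probability that $s\le t$ is at most $Ct$. Hence $P^2\chi^2\le CP\omega\le C\delta$. □

Put $\ell_n=n^{-1/2}\log n$ and

$$R_n(\theta)=D_n(\theta)+\tfrac12|\theta-T_n|_A^2.$$

Let $\operatorname{osc}(z,\delta)$ be the oscillation of $R_n$ over the rational points of $\{|\theta-z|\le\delta\}$.

**LEMMA 3.4.** *For every $\varepsilon>0$, the following hold with overwhelming probability:*

(a) *$\operatorname{osc}(0,\ell)\le C\ell^3+n^{\varepsilon-1/2}\ell^2$ for all $\ell\in[n^{-1/2},1]$.*

(b) *$\operatorname{osc}(z,\delta)\le n^{\varepsilon-3/2}\delta/\rho$ for all $|z|\le2\ell_n$ and all $\delta,\rho\in[n^{-1},n^{-1/2}]$ such that $\min_{j\le n}|X_j-z|\ge\rho$.*

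PROOF. First fix a rational $z$ and numbers $\delta,\ell$ as in Lemma 3.3, with $\delta\ge n^{-1}$ and $\ell\ge n^{-1/2}$. The gradient of $D(\theta)+\frac12|\theta|_A^2$ is $O(|\theta|^2)$. So Hoeffding's decomposition gives

$$R_n(\theta)-R_n(z)=O(\ell^2\delta)+\sum_{i=1}^{d+1}\binom{d+1}iU_n(\pi_ig_i).\tag{3.4}$$

We have $P\omega^2\le C\delta^2\log n$. By Lemma 3.3, we may apply Lemma 1.1 with the following values, up to constants, where for the moment $\mu=1$:

| | $\sigma$ | $M$ |
|---|---|---|
| $i=1$ | $\ell\delta\log n$ | $\ell\mu$ |
| $i=2$ | $\delta\log n+\ell\delta^{1/2}$ | $\mu+\ell$ |
| $i\ge3$ | $\delta^{1/2}$ | $1$ |

Using $\delta\ge n^{-1}$ and $\ell\ge n^{-1/2}$, we obtain

$$\sup_{|\theta-z|\le\delta}\sum_i|U_n(\pi_ig_i)|\prec n^{-1/2}\ell\delta+n^{-1}\ell\mu.\tag{3.5}$$

Taking $z=0$ and dyadic values of $\delta=\ell$ proves (a).

For (b) take $\ell=3\ell_n$, and let $B$ be the open ball with center $z$ and radius $\rho$. Let $\Pi$ be the operator that averages a kernel, with respect to $P(\cdot\mid B)$, over each of its arguments that lies in $B$. It is an $L_2$ contraction, commutes with $\pi_i$ and preserves the covering condition. If $B$ contains no observation, then $U_n(\pi_ig_i)=U_n(\pi_i\Pi g_i)$.

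Since $f$ is bounded above and away from zero on $B$, we have $\Pi\omega\le C\delta/\rho$ everywhere. Thus the table and (3.5) hold for the kernels $\Pi g_i$ with $\mu=\delta/\rho$. Up to logarithms, the resulting bound on (3.4) is $n^{-3/2}\delta/\rho$.

To obtain (b) simultaneously for all the parameters, replace $z$ by a nearest point of $n^{-2}\mathbb Z^d$, and replace $\delta$ and $\rho$ by powers of 2 in $[2\delta,4\delta]$ and $[\rho/4,\rho/2]$. There are only polynomially many such choices. □

PROOF OF THEOREM 3.2. Let $\varepsilon$ be small. By Lemma 1.1, $\sup|D_n-D|\to0$ a.s. The function $D$ is continuous, vanishes at infinity and has a unique maximizer, so $\theta_n\to0$ a.s. Also $|T_n|\le\ell_n$ eventually.

Comparing $D_n(\theta_n)$ with the values of $D_n$ at rational points tending to $T_n$ gives

$$\tfrac12|\theta_n-T_n|_A^2\le\operatorname{osc}(z,\delta)\tag{3.6}$$

for every ball $\{|\theta-z|\le\delta\}$ that contains both $\theta_n$ and $T_n$. If $|\theta_n|>2\ell_n$, then (3.6) and Lemma 3.4(a) with $\ell=|\theta_n|$ give $c\ell^2\le o(\ell^2)$. So eventually $|\theta_n|\le2\ell_n$. A second application, with $\ell=2\ell_n$, yields

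$$|\theta_n-T_n|\le n^{-3/4+\varepsilon}\quad\text{eventually a.s.}\tag{3.7}$$

Let $\rho_n=n^{-1/2}\wedge\min_{j\le n}|X_j-T_n|$. Apply (3.6) and Lemma 3.4(b) with $z=T_n$ and $\delta=|\theta_n-T_n|\vee n^{-1}$. We get

$$|\theta_n-T_n|\le Cn^{\varepsilon-3/2}/\rho_n\quad\text{eventually a.s.}\tag{3.8}$$

If $\rho_n<n^{-1}$, this already follows from (3.7).

For $d\ge3$ we have $\sum_j\Pr\{|X_j|\le2\ell_j\}<\infty$. Since $\ell_n$ eventually decreases to zero, $\min_{j\le n}|X_j|>2\ell_n$ eventually a.s., and then $\rho_n=n^{-1/2}$.

For $d=2$, exchangeability and the bound $|T_n-T_{n-1}|\le C/n$ give

$$\Pr\{\rho_n<n^{-1/2-\varepsilon}\}\le n\Pr\{|X_n-T_{n-1}|\le2n^{-1/2-\varepsilon}\}\le Cn^{-2\varepsilon}.$$

In both cases the result follows from (3.8), since $\varepsilon$ is arbitrary. □

PROOF OF THEOREM 3.1. We use Theorem 2.1 with $\xi=3A^{-1}\Delta$ and with $k$ given by (3.2). By (3.1), $\det(\Delta',\Delta'')=16a^2b^2>0$. Van der Corput's lemma then gives $Ee^{iv\cdot\Delta(X)}=O(|v|^{-1/2})$, so (i) holds. The functions $k(x)$ are uniformly bounded and uniformly Lipschitz on the circle, so (ii) holds [Jain and Marcus (1975)].

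Put $t_n=(\theta_n-T_n)/s_n$. If $n$ is not an encounter time, then $\rho_n\ge n^{-3/5}$. By (3.8), $t_n\to0$ along such $n$.

We next expand $D_n$ at encounter times. The probability that two of the first $2N$ observations lie in $\{|x|\le2\ell_N\}$ within $2N^{-3/5}$ of each other is $O(N^{-1/5}\log^2N)$. This is summable over $N=2^m$. So, a.s., at every large encounter time exactly one observation $X_j$ lies within $n^{-3/5}$ of $T_n$.

Let a superscript $j$ indicate that $X_j$ has been deleted from the sample. Then

$$D_n(\theta)=\Big(1-\frac3n\Big)D_n^j(\theta)+\frac3nV_j(\theta),\tag{3.9}$$

where $V_j(\theta)$ is the U-statistic of the other observations with kernel $I_\theta(X_j,\cdot,\cdot)$.

Lemma 3.4(b) holds simultaneously for all $n$ deleted samples. Use it with $z=T_n$, $\delta=n^{-7/10}$ and $\rho=n^{-3/5}$, and note that $|T_n^j-T_n|\le C/n$. For the encountered index $j$, uniformly in $|\theta-T_n|\le n^{-7/10}$,

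$$\Big(1-\frac3n\Big)D_n^j(\theta)=c_n-\tfrac12|\theta-T_n|_A^2+O(n^{-8/5+\varepsilon}),\tag{3.10}$$

where $c_n$ does not depend on $\theta$.

To treat $V_j$, fix any $j\le n$, condition on $X_j$ and write $u=X_j-\theta$. Hoeffding's decomposition reads

$$V_j(\theta)=\gamma(u,\theta)+2(P_n^j-P)\,\eta(u,\cdot-\theta,\theta)+U_n^j\big(\pi_2[I_\theta(X_j,\cdot,\cdot)]\big).$$

Let $|\theta|\le2\ell_n$. The first term is $\frac14+\theta\cdot\Delta(u)+O(\ell_n^2)$. The last is $\prec n^{-1}$ uniformly, by Lemma 1.1. For the middle term, the proof of Lemma 3.3 gives

$$|\eta(u,y-\theta,\theta)-\varrho(u,y)|\le C\big(\ell_n+1\wedge(\ell_n/|y|)\big)\quad\text{for a.e. }y.$$

The right side is bounded and has $L_2(P)$ norm $O(\ell_n\log n)$. By Lemma 1.1, replacing $\eta(u,\cdot-\theta,\theta)$ by $\varrho(u,\cdot)$ causes an error $\prec n^{-1}$. Since $P\varrho(u,\cdot)=\frac14$, we conclude that, uniformly in $j\le n$ and $|\theta|\le2\ell_n$,

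$$V_j(\theta)-\tfrac14-n^{-1}K_n(u)-(\theta-T_n)\cdot\Delta(u)\prec n^{-1}.\tag{3.11}$$

Now $n^{-2}K_n=s_n^2H_n$. Put $y_n=(X_j-T_n)/s_n$ and combine (3.9)–(3.11). Almost surely, along the encounter times,

$$s_n^{-2}D_n(T_n+s_nt)=c_n'+\Psi_{H_n,y_n}(t)+o(1),\tag{3.12}$$

uniformly over $|t|\le n^{-7/10}/s_n$ with $T_n+s_nt$ rational.

This ball contains $t_n$ by (3.7), and its radius tends to infinity. By Theorem 2.1(a), $H_n$ is bounded along the encounter times. Moreover, the supremum of $\Psi_{h,y}$ over any dense set equals its maximum. Hence

$$\Psi_{H_n,y_n}(t_n)\ge\max_t\Psi_{H_n,y_n}(t)-o(1).\tag{3.13}$$

Comparison with $t=0$ shows that $t_n$ is bounded.

Let $t_n\to t$ along a sequence of encounter times. By Theorem 2.1(a), we may assume that $H_n\to h\in\mathcal K$, and that either $|y_n|\to\infty$ or $y_n\to y$. In the first case $H_n(y_n-t_n)-H_n(y_n)\to0$, so (3.13) gives $t=0$. This point belongs to $\mathcal C$ because $0\in\mathcal K$. In the second case, for every $t'\ne y$,

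$$\Psi_{h,y}(t')=\lim\Psi_{H_n,y_n}(t')\le\limsup\Psi_{H_n,y_n}(t_n)\le\Psi_{h,y}(t).$$

So $t$ maximizes $\Psi_{h,y}$. Thus every limit point belongs to $\mathcal C$.

Conversely, let $t$ maximize $\Psi_{h,y}$, where $h\in\mathcal K$. Take $0<\tau<1$ and put $y'=y-(1-\tau)t$. Expanding the squares gives, for all $v$,

$$\Psi_{\tau h,y'}(\tau t+v)=\tau\Psi_{h,y}(t+v)+\tfrac12\tau(1-\tau)|t|_A^2-\tfrac12(1-\tau)|v|_A^2.$$

Hence $\tau t$ is the *unique* maximizer of $\Psi_{\tau h,y'}$. Theorem 2.1(b) provides encounter times along which $(H_n,y_n)\to(\tau h,y')$. By the preceding paragraph, $t_n\to\tau t$ along them. Letting $\tau\uparrow1$ shows that $t$ is a limit point. So $\mathcal C$ is the cluster set, and in particular it is compact.

It remains to show that $\mathcal C\ne\{0\}$. The function $k(x)$ has a corner in the direction of $x$, so it is not zero, and $\mathcal K$ contains some $h\ne0$. Being odd, $h$ is not constant. Take $y\ne0$ in a direction where $h$ is not maximal, and so small that $\frac12|y|_A^2<3(\max h-h(y))$. Then $\Psi_{h,y}(y)>\Psi_{h,y}(0)$, so zero is not a maximizer. □

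**REMARK 3.5** (Higher order terms do not help). Under the hypotheses of Theorem 3.1, every bounded $\mathbb R^2$-valued kernel $g$, of any fixed order $m$, satisfies

$$\limsup_{n\to\infty}|\theta_n-U_n(g)|/s_n\ge\kappa\quad\text{a.s.}$$

Indeed, Lemma 1.1 gives $U_n(g)=P_n\psi+O(n^{-1+\varepsilon})$ a.s., where $\psi=P^mg+m\pi_1g$. If $\psi=3A^{-1}\Delta$ $P$-a.e., the lim sup equals $\kappa$. Otherwise it is infinite, by the strong law or the law of the iterated logarithm.

**EXAMPLE 3.6.** Let $f$ be a rotation invariant planar density satisfying (P1) and (P2). Then $a=1/(2\pi)$, $b$ is constant, $A=3b^2I$ and $\Delta=(2b/\pi)e$. The last term of (3.2) cancels the first harmonic of $2\varrho-\frac12$, leaving

$$k(e(\psi))(\phi)=-\frac4{\pi^2}\sum_{j=3,5,\dots}\frac{\cos j(\phi-\psi)}{j^2}.$$

So $\mathcal C$ is a disc of radius $\kappa=(2\beta)^{1/2}/b$. Here $\beta$ is a universal constant: it is the largest value of $|t|^2$ at a maximizer of $h(y-t)-|t|^2$, over $h\in\mathcal K$ and $y\in\mathbb R^2$. We claim that

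$$\frac1{3\pi^2}\le\beta\le2\Big(\frac1{12}-\frac8{\pi^4}\Big)^{1/2}.$$

The upper bound follows from $|t|^2\le2\|h\|_\infty$ and $E[k(X)(\phi)]^2=\frac1{12}-8\pi^{-4}$.

For the lower bound take $h=-c_0\cos3\phi\in\mathcal K$, with $c_0=2^{3/2}/(9\pi^2)$, and $y=(R,0)$ with $R^2=3c_0/\sqrt2$. When $y-t$ runs over the ray of angle $\phi$, $|\phi|<\pi/2$, the largest value of the criterion is $-c_0\cos3\phi-R^2\sin^2\phi$. This is maximal at $\phi=\pm\pi/4$, where it equals $-2^{-3/2}c_0$. The other rays and their common origin give at most $c_0-R^2$, which is smaller. Hence the maximizers satisfy $|t|^2=R^2/2=1/(3\pi^2)$.

For $N(0,I)$ we have $b^2=1/(2\pi)$, and so $0.65<\kappa<0.94$.

## 4. Comparison with Oja's median

Let $d=2$, and let $\tilde\theta_n$ be an empirical median in the sense of Oja (1983). That is, $\tilde\theta_n$ minimizes $U_n(J_\theta)$, where $J_\theta(x,y)=|\det(x-\theta,y-\theta)|$. Put

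$$w(\phi)=\int_{\mathbb R}r^2f(re(\phi))\,dr,\qquad\tilde\Delta(\phi)=-\int_\phi^{\phi+\pi}w\nu,\qquad\tilde A=2\int_0^{2\pi}bw\,\nu\nu^t,$$

and $\tilde T_n=2\tilde A^{-1}P_n\tilde\Delta$.

**THEOREM 4.1.** *Let $d=2$, assume* (P1) *and* (P2), *and let $\varepsilon>0$. Then*

$$\tilde\theta_n-\tilde T_n=O(n^{-1+\varepsilon})\quad\text{a.s.}$$

*Suppose in addition that $f$ is a function of some norm, as happens for elliptical laws. Then $\theta_n-\tilde\theta_n=O_P(n^{-1+\varepsilon})$, whereas $(\theta_n-\tilde\theta_n)/s_n$ is a.s. bounded with cluster set $\mathcal C$.*

PROOF. We have $PJ_\theta(x,\cdot)=|x-\theta|\,m(\phi,\theta)$, where $\phi$ is the angle of $x-\theta$ and

$$m(\phi,\theta)=E|\nu(\phi)\cdot(X-\theta)|.$$

The function $m$ is smooth by (P2). Angular symmetry gives $\nabla_\theta m(\phi,0)=0$, and we also have $\nabla_\theta^2m(\phi,0)=2b\nu\nu^t$.

Let $m_0=m(\cdot,0)$ and $F(x)=E|\det(x,X)|$, so that $F(re(\phi))=rm_0(\phi)$. Since $|\sin|+|\sin|''=2\delta_0+2\delta_\pi$ on the circle, we have $m_0+m_0''=2w$. The gradient $\nabla F=m_0e+m_0'\nu$ is odd and has angular derivative $2w\nu$. Hence

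$$\nabla F=\tilde\Delta,\qquad\nabla^2F=2w\nu\nu^t/|x|.$$

The function $P^2J_\theta=\int|x|\,m(\arg x,\theta)f(x+\theta)\,dx$ is smooth. At zero its gradient is $-P\tilde\Delta=0$, and its Hessian is

$$E\nabla^2F(X)+E\big[|X|\,\nabla^2_\theta m(\arg X,0)\big]=\tilde A.$$

Let $|\theta|,|z|\le2\ell_n$ and $|\theta-z|\le\delta:=n^{-1+\varepsilon}$, with $\varepsilon$ small. Put $g_2=J_\theta-J_z$ and $g_1=Pg_2+(\theta-z)\cdot\tilde\Delta$. The gradient in $\theta$ of $PJ_\theta(x,\cdot)$ is $-\tilde\Delta(x-\theta)+O(\ell_n(1+|x|))$. Therefore

$$|g_1(x)|\le C\delta\big(1\wedge(\ell_n/|x|)+\ell_n(1+|x|)\big),\qquad|g_2(x,y)|\le\delta(|x|+|y|).$$

To make these kernels bounded, apply the operator $\Pi$ from the proof of Lemma 3.4, now with $B$ the exterior of a centered disc such that $P(B)=n^{-3}$. Almost surely, for large $n$, none of $X_1,\dots,X_n$ lies in $B$. By Hölder's inequality, $\Pi|\cdot|\le n^{3/p}(E|X|^p)^{1/p}$ for every $p$. Lemma 1.1 now gives

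$$\sup_{\theta,z}|U_n(\pi_i\Pi g_i)|\prec\delta/n,\qquad i=1,2.$$

So the oscillation of $U_n(J_\theta)-\frac12|\theta-\tilde T_n|_{\tilde A}^2$ on the disc $|\theta-\tilde T_n|\le\delta$ is a.s. $o(\delta^2)$. The convex function $U_n(J_\theta)$ is then eventually larger on the boundary of this disc than at its center, and all its minimizers lie inside. This proves the first assertion.

If $f$ is a function of a norm $\|\cdot\|$, then $b$, $a$ and $w$ are proportional to the powers $-1$, $-2$ and $-3$ of $\|e(\phi)\|$. Thus $w$ is proportional to $ab$, and (3.1) gives $\tilde T_n=T_n$. The remaining assertions follow from Theorems 3.1 and 3.2. □

## REFERENCES

ARCONES, M. A. (1998). The Bahadur–Kiefer representation of two dimensional spatial medians. *Ann. Inst. Statist. Math.* **50** 71–86.

ARCONES, M. A., CHEN, Z. and GINÉ, E. (1994). Estimators related to U-processes with applications to multivariate medians: asymptotic normality. *Ann. Statist.* **22** 1460–1477.

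ARCONES, M. A. and GINÉ, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21** 1494–1542.

BAHADUR, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

BHATTACHARYA, R. N. and RANGA RAO, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

BOSE, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26** 771–777.

CHAUDHURI, P. (1992). Multivariate location estimation using extension of R-estimates through U-statistics type approach. *Ann. Statist.* **20** 897–916.

DE ACOSTA, A. (1992). Moderate deviations and associated Laplace approximations for sums of independent random vectors. *Trans. Amer. Math. Soc.* **329** 357–375.

DÜMBGEN, L. (1992). Limit theorems for the simplicial depth. *Statist. Probab. Lett.* **14** 119–128.

ERDŐS, P. and TAYLOR, S. J. (1960). Some problems concerning the structure of random walk paths. *Acta Math. Acad. Sci. Hungar.* **11** 137–162.

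FAN, Y., HAN, F., LI, W. and ZHOU, X.-H. (2020). On rank estimators in increasing dimensions. *J. Econometrics* **214** 379–412.

JAIN, N. C. and MARCUS, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* **19** 216–231.

KIEFER, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

LIU, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

MAJOR, P. (2006). An estimate on the supremum of a nice class of stochastic integrals and U-statistics. *Probab. Theory Related Fields* **134** 489–537. [The citation in the proof of Lemma 1.1 should read "Major (2006)."]

NIEMIRO, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20** 1514–1533.

OJA, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1** 327–332.

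SCHNEIDER, R. and WEIL, W. (2008). *Stochastic and Integral Geometry.* Springer, Berlin.

SUBBOTIN, V. (2007). Asymptotic and bootstrap properties of rank regressions. MPRA Paper 9030.

WENDEL, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11** 109–111.
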